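# Handling Degeneracy in Tensor Completion with Learnable Transforms: A Quadratically Convergent Multiplier Framework

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zheng et al. introduced tensor completion with a learnable tensor nuclear norm and solved it by the Alternating Proximal Multiplier Method (APMM). Their convergence theorem assumes bounded multipliers and rapidly growing parameters. We show by an example that its Karush–Kuhn–Tucker (KKT) conclusion can fail under these hypotheses. We then extend APMM by an extrapolation stage and prove a theorem with no assumption on the data, the sampling set, the multipliers or the limit. On every instance, the whole primal–dual sequence converges R-quadratically to a KKT point, even when that point is singular or non-isolated. Accuracy $\varepsilon$ therefore takes $O(\log\log(1/\varepsilon))$ steps, with constants depending on the instance. A second variant uses only first-order steps and a bounded penalty. Its primal–dual sequence has finite length, and its last-iterate KKT residual is $o(t^{-1/2})$.

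## 1 Introduction

Completion methods based on the tensor singular value decomposition (t-SVD) transform a tensor along some modes and penalize the nuclear norms of the resulting slices [2]. A fixed transform suits smoothly varying data. For shuffled images and rapidly changing videos, Zheng et al. [1] proposed learning orthogonal transforms together with the missing entries. Their main theorem asserts that APMM converges to a KKT point of this model. Two challenges stand in the way of such a guarantee: (i) fast parameter growth can freeze the iterates, and (ii) KKT points can be degenerate.

Regarding the first challenge, the theorem in [1] obtains fast convergence by making the proximal weight grow rapidly. This shortens the steps whether or not the current point is stationary. Section 2.2 gives a run that satisfies every hypothesis of the theorem and converges to a point that is not a KKT point.

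Regarding the second, multipliers need not be unique, and two vanishing slices can be rotated into each other at no cost. Recent results for related nonsmooth problems either exclude degeneracy or give weaker conclusions. He et al. [3] and Tao [4] prove convergence of the primal sequence under Kurdyka–Łojasiewicz (KL) assumptions. Si et al. [5] obtain an $O(\varepsilon^{-2})$ bound under a normal compatibility condition. The closest result is due to Lin et al. [6]. For ADMM with a linear coupling, they prove primal–dual convergence under a subtransversality condition and the KL property. Their rate is linear for KL exponents at most $1/2$ and sublinear otherwise. They also show that ADMM can fail when subtransversality is weakened.

This paper addresses both challenges. Its contributions are as follows.

- We give a counterexample to the KKT assertion in [1, Theorem 1].
- We extend APMM so that, on every instance, the primal variables and the multipliers converge R-quadratically to a KKT point (Theorem 1). To our knowledge, no earlier method for this model has even a linear rate without a regularity assumption.
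- We give a first-order variant with a bounded penalty. It has primal–dual convergence and last-iterate complexity $o(\varepsilon^{-2})$ without the regularity conditions of [5, 6] (Theorem 2).

Several ingredients are classical. Extrapolation along a penalty path goes back to Fiacco and McCormick [7]. Fractional power series are used in homotopy endgames [8] and in the study of degenerate central paths [9, 10]. Generic perturbations regularize homotopies [11] and semialgebraic problems [12]. We also use normal maps [13], proximal alternating minimization [14], and residual tests with an augmented Lagrangian fallback [15]. What we add is a global scheme for this nonconvex, nonsmooth model that provably reaches a path it can follow forever, without knowing any exponent of the singularity.

**Table 1.** Notations.

| Notation | Description |
|---|---|
| $\Psi,\ \Psi^c$ | projections onto the observed and the unobserved entries |
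| $\mathbb E$ | tensors $\mathcal E$ with $\Psi(\mathcal E)=0$ |
| $U=(U_k)$ | the learned matrices, one for each learned mode $k$ |
| $\mathcal U,\ \mathcal U^T$ | multiplication by every $U_k$ (or $U_k^T$) along mode $k$ |
| $\mathcal A_{(k)}$ | mode-$k$ unfolding |
| $\Vert\cdot\Vert$ | Frobenius norm, also on tuples |
| $\Vert\cdot\Vert_*,\ \Vert\cdot\Vert_2$ | sum and maximum of the singular values of all transformed slices |
| $R$ | the number of these singular values |
| $\mathrm{svt}$ | proximal map of $\Vert\cdot\Vert_*$ (singular value thresholding [2]) |
| $\mathrm{Sym}$ | symmetric matrices |

## 2 Tensor Completion with a Learnable Tensor Nuclear Norm

### 2.1 The Model and Its KKT Points

Let $\mathcal M\in\mathbb R^{I_1\times\cdots\times I_h}$. We take the fixed transforms inside $\|\cdot\|_*$ to be real orthogonal matrices or normalized Fourier matrices, so that thresholding has its usual closed form. Then $\|\mathcal Z\|\le\|\mathcal Z\|_*$, and every subgradient of $\|\cdot\|_*$ has Frobenius norm at most $\sqrt R$.

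Write $x=(\mathcal Z,U,\mathcal E)$, with every $U_k$ orthogonal and $\mathcal E\in\mathbb E$. The model TC-SL of [1] is

$$
\min_x\ \|\mathcal Z\|_*\qquad\text{s.t.}\quad r(x):=\Psi(\mathcal M)-\mathcal U^T(\mathcal Z)-\mathcal E=0. \tag{1}
$$

Its augmented Lagrangian is $\mathcal L(x,\mathcal Y,\mu)=\|\mathcal Z\|_*+\langle\mathcal Y,r(x)\rangle+\frac\mu2\|r(x)\|^2$. Put $D_k=\nabla_{U_k}\langle\mathcal U(\mathcal Y),\mathcal Z\rangle$, so that $D_kU_k^T=\mathcal Z_{(k)}[\mathcal U(\mathcal Y)]_{(k)}^T$. A pair $(x,\mathcal Y)$ is a *KKT point* if

$$
\mathcal U(\mathcal Y)\in\partial\|\mathcal Z\|_*,\qquad D_k\in U_k\,\mathrm{Sym}\ \ \text{for all }k,\qquad \Psi^c(\mathcal Y)=0,\qquad r(x)=0. \tag{2}
$$

### 2.2 A Counterexample for APMM

APMM minimizes $\mathcal L$ over $\mathcal Z$, each $U_k$, and $\mathcal E$ in turn, adding $\frac\eta2$ times the squared change of the block. We call this a *sweep*. It then sets $\mathcal Y\leftarrow\mathcal Y+\mu r(x)$ and increases $\mu$ and $\eta$ geometrically up to prescribed caps. Theorem 1 of [1] assumes

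$$
\sup_t\|\mathcal Y^{(t)}\|<\infty,\qquad \sum_t\frac{\mu^{(t+1)}}{(\mu^{(t)})^2}<\infty,\qquad \mu^{(n)}\sum_{t\ge n}(\eta^{(t)})^{-1/2}\to0. \tag{3}
$$

It asserts (i) asymptotic feasibility, (ii) boundedness, (iii) weighted square summability of the primal steps, (iv) vanishing multiplier increments, and (v) that every limit point is a KKT point. A finite cap on $\mu$ violates (3). Without caps, assertion (v) fails.

**Proposition 1.** *There is a $2\times2\times1$ instance and an initial point for which APMM with $\mu^{(t)}=2^t$ and $\eta^{(t)}=16^{t+1}$ satisfies (3) and converges, but its primal limit satisfies (2) for no multiplier.*

### 2.3 The KKT Conditions as a Square System

We remove the two inclusions in (2) by a change of variables. For a tensor $\mathcal V$ and invertible matrices $Q_k$, set

$$
\mathcal Z=\mathrm{svt}(\mathcal V),\quad \mathcal W=\mathcal V-\mathcal Z,\quad U_k=Q_k(Q_k^TQ_k)^{-1/2},\quad N_k=Q_k-Q_k^{-T}.
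$$

The map $\mathcal V\mapsto(\mathcal Z,\mathcal W)$ is a bijection onto the graph of $\partial\|\cdot\|_*$. The map $Q_k\mapsto(U_k,N_k)$ is a bijection onto the pairs with $U_k$ orthogonal and $N_k\in U_k\,\mathrm{Sym}$. Indeed, $N_k=U_kS$ corresponds to $Q_k=\frac12U_k\big(S+(S^2+4I)^{1/2}\big)$.

The variable $v=(\mathcal V,Q,\mathcal E,\mathcal Y)$ ranges over an open set $\mathbb V\subset\mathbb R^d$. Conditions (2) become $K(v)=0$, where

$$
K(v)=\big(\mathcal W-\mathcal U(\mathcal Y),\ (N_k-D_k)_k,\ -\Psi^c(\mathcal Y),\ r(x)\big)\in\mathbb R^d .
$$

The map $K$ is semialgebraic and locally Lipschitz. It is analytic on the open set $\mathbb V^\circ$ where no transformed slice of $\mathcal V$ has the singular value 1. To see this, let $H$ be the Hermitian dilation of such a slice. The corresponding slice of $\mathcal W$ is an off-diagonal block of

$$
\tfrac12\Big[\big((H+I)^2\big)^{1/2}-\big((H-I)^2\big)^{1/2}\Big], \tag{4}
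$$

and both square roots are taken of positive definite matrices. The set $\mathbb V\setminus\mathbb V^\circ$ is null, since it lies in the zero set of a nonzero polynomial.

## 3 Optimization Algorithm

Fix any feasible $x^0$ and let $F_0=\|\mathcal Z^0\|_*$. For example, one may take $U$ and $\mathcal E$ from a run of APMM and set $\mathcal Z^0=\mathcal U(\Psi(\mathcal M)-\mathcal E)$.

### 3.1 Extrapolated APMM

Let $\delta=1/\mu$, and let $a=(a_x,a_Y)\in\mathbb R^d$ with $\|a\|\le1$. Define

$$
P_\delta(x)=\mathcal L(x,a_Y,1/\delta)+\delta\langle a_x,x\rangle,\qquad G(v,\delta)=K(v)+\delta\big(a-(0,0,0,\mathcal Y)\big).
$$

The zeros of $G(\cdot,\delta)$ encode the critical points of $P_\delta$, and $G(\cdot,0)=K$. The method approaches such a zero by sweeps and then follows it as $\delta\to0$. Its steps are as follows.

- **Sweep.** Apply one APMM sweep $x\mapsto x^+$ to $P_\delta$, with a fixed $\eta>0$. The linear term only shifts the arguments of the thresholding, Procrustes and masking formulas of [1]. Let $\varphi=P_\delta-\|\mathcal Z\|_*$ and set
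$$
\mathcal W=-\nabla_{\mathcal Z}\varphi-\eta(\mathcal Z^+-\mathcal Z),\quad N_k=-\nabla_{U_k}\varphi-\eta(U_k^+-U_k),\quad \mathcal Y=a_Y+r(x^+)/\delta. \tag{5}
$$
Each gradient is evaluated just after its block is updated. Block optimality gives $\mathcal W\in\partial\|\mathcal Z^+\|_*$ and $N_k\in U_k^+\mathrm{Sym}$, so these data determine a point $v\in\mathbb V$.

- **Predict.** Suppose $v\in\mathbb V^\circ$ and $J=\partial_vG(v,\delta)$ is invertible. Given an integer $p\ge1$, put $s=\delta^{1/p}$ and $z_0=v$. For $1\le j\le p^2$, solve
$$
Jz_j=-[\tau^j]\,G\Big(\sum_{i<j}z_i\tau^i,\ (s+\tau)^p\Big), \tag{6}
$$
where $[\tau^j]$ extracts a Taylor coefficient. The $z_j$ are the Taylor coefficients at $s$ of the curve $z$ defined by $z(s)=v$ and $G(z(\sigma),\sigma^p)=G(v,\delta)$. Set $T_p(v,\delta)=\sum_{j=0}^{p^2}z_j(s^2-s)^j$.

- **Correct and test.** Starting from $T_p(v,\delta)$, apply Newton steps to $G(\cdot,\delta^2)=0$ and call the result $v^+$. Accept it if every operation was defined and
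$$
\|G(v^+,\delta^2)\|\le\delta^2,\qquad \|v^+-v\|\le\delta^{1/(2p)},\qquad \|\mathcal Z^+\|_*\le F_0+\delta^{1/p}. \tag{7}
$$

A rejection starts a new *level*. Level $n$ uses a pair $(p_n,a_n)$ chosen by either of two rules, neither of which depends on the data values.

- **Rule R.** Draw one $a$ uniformly from the unit ball. Use $a_n=a$ and $(p_n)=(1,\ 1,2,\ 1,2,3,\dots)$.
- **Rule D.** List the pairs $(p,a)$, with $a$ a rational vector in the unit ball, so that each pair occurs infinitely often.

> **Algorithm 1: Extrapolated APMM for (1)**
>
> For $n=1,2,\dots$:
> 1. Set $\delta=2^{-n-1}$ and $(p,a)=(p_n,a_n)$.
> 2. From any $x$ with $P_\delta(x)\le P_\delta(x^0)$, sweep until $\|G(v,\delta)\|\le\delta^n$.
> 3. Compute $T_p(v,\delta)$ and apply $n$ Newton steps to obtain $v^+$.
> 4. If $v^+$ is accepted, set $(v,\delta)\leftarrow(v^+,\delta^2)$ and return to line 3. Otherwise go to the next level.

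#### Computational Complexity

A sweep has the cost of an APMM iteration. Line 3 factorizes $n+1$ matrices of order $d\le3\prod_jI_j+\sum_kI_k^2$, and all the systems (6) share one factorization. Their right-hand sides require mode products, inverses and matrix square roots of truncated power series. For the square roots, including those in (4), each coefficient solves a Lyapunov equation. Thus one pass through line 3 costs a polynomial in $d$, $p$ and $n$. This cost is constant within a level.

#### Convergence Analysis

Write $\xi=(\mathcal Z,U,\mathcal E,\mathcal Y)$ for the primal–dual variables encoded by $v$.

**Theorem 1.** *Let the tensor sizes, the data, the sampling set, the feasible point $x^0$ and $\eta>0$ be arbitrary. Under Rule D, and with probability one under Rule R, Algorithm 1 visits finitely many levels and performs finitely many sweeps. Let $v^{(0)}$ be the output of line 2 at the last level, and let $v^{(1)},v^{(2)},\dots$ be the points accepted there. Their penalties are $\mu^{(t)}=(\mu^{(0)})^{2^t}$ with $\mu^{(0)}\ge4$, and the following hold.*

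*(i) The full KKT residual satisfies $\|K(v^{(t)})\|\le(\sqrt R+4)/\mu^{(t)}$.*

*(ii) The sequence $\xi^{(t)}$ is bounded, and $\|\mathcal Y^{(t)}\|\le\sqrt R+2$.*

*(iii) $\sum_t\|\xi^{(t+1)}-\xi^{(t)}\|<\infty$.*

*(iv) There are $\xi^*$, $C>0$ and $\gamma\in(0,1)$ such that $\|\xi^{(t)}-\xi^*\|\le C\gamma^{2^t}$.*

*(v) The limit $\xi^*$ is a KKT point of (1), and $\|\mathcal Z^*\|_*\le F_0$.*

The proof is in the supplementary material. Boundedness of the multipliers is now a conclusion, and the multipliers converge as fast as the primal variables. The Jacobian of $K$ may be singular at the limit, or may not exist there. After a finite initial cost, $O(\log\log(1/\varepsilon))$ steps bring the iterate within distance $\varepsilon$ of an exact KKT point.

### 3.2 A First-Order Variant with a Bounded Penalty

Linear systems of order $d$ may be too expensive for large tensors. In that case line 3 can be replaced by descent on a KKT residual. Let $\mathbb C$ be the compact set of $w=(\mathcal Z,U,\mathcal W)$ with $\|\mathcal Z\|_*\le F_0$, every $U_k$ orthogonal, and $\|\mathcal W\|_2\le1$. Associate with $w$ the variables $\mathcal E=-\Psi^c(\mathcal U^T\mathcal Z)$ and $\mathcal Y=\mathcal U^T\mathcal W$. Define $\Phi=\|\mathcal Z\|_*+\psi$, where $\psi$ is the polynomial

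$$
\psi(w)=-\langle\mathcal W,\mathcal Z\rangle+\tfrac12\|\Psi(\mathcal M-\mathcal U^T\mathcal Z)\|^2+\tfrac12\|\Psi^c(\mathcal U^T\mathcal W)\|^2+\tfrac12\sum_k\|\mathcal Z_{(k)}\mathcal W_{(k)}^T-\mathcal W_{(k)}\mathcal Z_{(k)}^T\|^2 .
$$

On $\mathbb C$ we have $\Phi\ge0$, with equality exactly at KKT points. The step is

$$
w^+\in\operatorname*{arg\,min}_{w'\in\mathbb C}\ \|\mathcal Z'\|_*+\langle\nabla\psi(w),w'\rangle+\tfrac\mu2\|w'-w\|^2. \tag{8}
$$

It separates into a singular value thresholding for $\mathcal Z$, a Procrustes problem for each $U_k$, and a singular value clipping for $\mathcal W$.

> **Algorithm 2: First-order variant for (1)**
>
> For $n=1,2,\dots$:
> 1. Set $\mu=1/\delta=2^{n+1}$ and $a=0$. Sweep as in Algorithm 1 until $\|G(v,\delta)\|\le\delta$.
> 2. Form $w=(\mathcal Z,U,\mathcal W)$. If $\|\mathcal Z\|_*>F_0$, rescale $\mathcal Z$ to have nuclear norm $F_0$.
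> 3. Compute (8). If $\Phi(w)-\Phi(w^+)\ge\frac\mu4\|w^+-w\|^2$ and $\Phi(w^+)\le\mu\|w^+-w\|$, set $w\leftarrow w^+$ and repeat this line. Otherwise go to the next level.

**Theorem 2.** *On every instance, Algorithm 2 visits finitely many levels and performs finitely many sweeps, so $\mu$ is eventually constant. At the last level, $\xi^{(t)}$ has finite length and converges to a KKT point $\xi^*$ with $\|\mathcal Z^*\|_*\le F_0$. For some $\kappa>0$, we have $\|\xi^{(t)}-\xi^*\|=O(t^{-\kappa})$, and the conditions (2) hold up to $O(t^{-1/2-\kappa})$. Here the error in the first condition is the distance from $(\mathcal Z,\mathcal U(\mathcal Y))$ to the graph of $\partial\|\cdot\|_*$.*

## 4 Conclusions

The growth conditions of [1] make the APMM iterates converge, but not necessarily to a KKT point. With extrapolation in a fractional power of $1/\mu$, the penalty can be squared at every step, and the primal–dual sequence converges R-quadratically to a KKT point on every instance. With first-order steps alone, primal–dual convergence still holds under a bounded penalty.

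Both theorems concern modified algorithms in exact arithmetic, and we report no experiments. The limit need not be a local minimizer. The last level and the rate constants depend on the instance, and we give no bound on them. Our rates are therefore asymptotic and do not replace complexity bounds that are uniform over instances. Bounding the number of levels and treating the multi-objective model of [1] are natural next questions.

## Supplementary Material

### A Proof of Proposition 1

Take a $2\times2\times1$ tensor with the third mode learned, so that $U=\pm1$. Observe $\mathcal M_{11}=1$ and $\mathcal M_{12}=\mathcal M_{21}=0$. Write $\mu_t=2^t$ and $\eta_t=16^{t+1}$; these satisfy the last two conditions in (3). We construct a run of the form

$$
U=1,\qquad \mathcal Z=\mathrm{diag}(1,z_t),\qquad \mathcal E=\mathrm{diag}(0,e_t),\qquad \mathcal Y=\mathrm{diag}(1,y_t),\qquad z_t>0.
$$

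Put $r_t=-z_t-e_t$. Since $\partial\|\mathcal Z\|_*=\{I\}$, the optimality conditions of the strongly convex $\mathcal Z$- and $\mathcal E$-updates, together with the multiplier update, read

$$
z_{t+1}-z_t=\frac{y_t+\mu_tr_t-1}{\mu_t+\eta_t},\qquad e_{t+1}-e_t=\frac{y_{t+1}}{\eta_t},\qquad y_{t+1}=y_t+\mu_tr_{t+1}. \tag{9}
$$

Consider the Banach space of sequences $\alpha$ with $|\alpha|:=\sup_t\eta_t|\alpha_t|<\infty$. For such $\alpha$, define $r_t=\sum_{i\ge t}\alpha_i$ and $y_t=-\sum_{i\ge t}\mu_ir_{i+1}$. Then

$$
|r_t|\le16^{-t}|\alpha|/15,\qquad |y_t|\le8^{-t}|\alpha|/210 .
$$

The affine map

$$
\alpha\mapsto\Big(\frac{y_t+\mu_tr_t-1}{\mu_t+\eta_t}+\frac{y_{t+1}}{\eta_t}\Big)_{t\ge0}
$$

has Lipschitz constant at most $\frac1{15}+\frac2{210}<\frac1{10}$, and it sends $0$ into the unit ball. Hence it has a fixed point with $|\alpha|\le10/9$.

Use this fixed point. Set $z_0=1$, define $z_t$ by the first equation of (9), and put $e_t=-z_t-r_t$. All of (9) then holds. Moreover $|y_t+\mu_tr_t|<0.08$, so $\sum_t|z_{t+1}-z_t|\le1.08/15$ and $z_t>0.9$. The $U$-update maximizes

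$$
U\big[\eta_t+1+\mu_t+z_{t+1}(y_t+\mu_tr_t+\mu_tz_t)\big].
$$

The bracket is positive, so $U=1$ is retained.

We have obtained a convergent run with bounded multipliers and $\lim z_t\ge0.9$. At the limit, the first condition of (2) forces $\mathcal Y=I$, while the third forces $\mathcal Y_{22}=0$. No multiplier satisfies both. ∎

### B Preliminary Lemmas

We use the following standard facts of semialgebraic geometry [16, 17].

- **(F1)** Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic. This includes suprema, infima and derivatives. A semialgebraic null set is nowhere dense, and in $\mathbb R$ it is finite.
- **(F2)** A semialgebraic subset of $(0,\delta_0)\times\mathbb R^d$ with finite fibres is, over some smaller interval $(0,\delta_1)$, a finite union of graphs of continuous semialgebraic maps.
- **(F3)** A semialgebraic function $f$ on $(0,\delta_0)$ has a convergent Puiseux expansion near $0$. If $f$ is bounded, then $f(s^p)$ extends analytically to $s=0$ for some integer $p\ge1$. If $f>0$, then $f(\delta)>\delta^b$ for some integer $b\ge1$ and all small $\delta$.

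Put $u=(\sum_kI_k)^{1/2}$, which equals $\|U\|$, and $c_0=8F_0+4u+4$.

**Lemma 1.** *Let $0<\delta\le1/4$ and $\|a\|\le1$. Sweeps started from a point with $P_\delta(x)\le P_\delta(x^0)$ satisfy $\|\mathcal Z\|_*\le F_0+c_0\delta$, and $G(v,\delta)\to0$ along them.*

*Proof.* Since $\mathcal E=-\Psi^c(\mathcal U^T\mathcal Z+r)$, we have $\|x\|\le2\|\mathcal Z\|_*+\|r\|+u$. Using $\frac54\|r\|\le\frac{\|r\|^2}{4\delta}+2\delta$, we get

$$
P_\delta(x)\ge(1-2\delta)\|\mathcal Z\|_*+\frac{\|r\|^2}{4\delta}-\delta(u+2),\qquad P_\delta(x^0)\le F_0+\delta(2F_0+u).
$$

Each sweep lowers $P_\delta$ by at least $\frac\eta2\|x^+-x\|^2$. This gives the bound on $\|\mathcal Z\|_*$, boundedness of the iterates, and $x^+-x\to0$.

By (5), the last block of $G(v,\delta)$ is zero. The other blocks equal $(\mathcal W,N,0)+\nabla\varphi(x^+)$, with the $\mathcal E$-gradient taken in $\mathbb E$. Optimality in $\mathcal E$ gives $\nabla_{\mathcal E}\varphi(x^+)=-\eta(\mathcal E^+-\mathcal E)$. The function $\varphi$ is a polynomial, so its gradient is Lipschitz on bounded sets. Thus (5) yields $\|G(v,\delta)\|\le C_\delta\|x^+-x\|\to0$. ∎

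**Lemma 2.** *There is a compact semialgebraic set $\mathbb K\subset\mathbb V$, independent of $a$ and $\delta$, with the following property. If $\|a\|\le1$, $0\le\delta\le1$, $\|\mathcal Z\|_*\le F_0+c_0$ and $\|G(v,\delta)\|\le1$, then $v\in\mathbb K$ and $\|\mathcal Y\|\le\sqrt R+2$.*

*Proof.* The first block of $G$ gives $\|\mathcal Y\|=\|\mathcal U(\mathcal Y)\|\le\|\mathcal W\|+2\le\sqrt R+2$. Since $\|D_k\|\le\|\mathcal Z\|\|\mathcal Y\|$, the second block bounds each $N_k$. The last block bounds $\mathcal E$.

Let $\mathbb K$ be defined by these bounds on $\mathcal Z$, $\mathcal Y$, $N_k$ and $\mathcal E$. On $\mathbb K$, the tensor $\mathcal V=\mathcal Z+\mathcal W$ is bounded. Each singular value $\sigma$ of $Q_k$ satisfies $|\sigma-1/\sigma|\le\|N_k\|$, so it lies in a fixed compact subset of $(0,\infty)$. Hence $\mathbb K$ is compact. ∎

Call $a$ *regular* if, for all sufficiently small $\delta>0$, every zero of $G(\cdot,\delta)$ lies in $\mathbb V^\circ$ and has an invertible Jacobian.

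**Lemma 3.** *Almost every $a$ is regular, and some rational vector in the unit ball is regular.*

*Proof.* Fix $\delta>0$. The equation $G(v,\delta)=0$ says that $a$ is the value at $v$ of the map $v\mapsto(0,0,0,\mathcal Y)-K(v)/\delta$. This map is locally Lipschitz between spaces of equal dimension, so it sends the null set $\mathbb V\setminus\mathbb V^\circ$ to a null set. Its critical values on $\mathbb V^\circ$ form a null set by Sard's theorem.

Consequently, the semialgebraic set of pairs $(\delta,a)$ admitting a zero outside $\mathbb V^\circ$, or a zero with singular Jacobian, has null $\delta$-slices. By Fubini's theorem, for almost every $a$ the bad values of $\delta$ form a null set. This set is finite by (F1), so $a$ is regular. Finally, the non-regular vectors form a semialgebraic null set, which is nowhere dense. ∎

### C Proof of Theorem 1

Line 2 always terminates by Lemma 1, and its output lies in $\mathbb K$ by Lemma 2. By Lemma 3, there is a regular $a$ such that each pair $(p,a)$ is used at infinitely many levels, should the levels never end. This holds surely under Rule D and almost surely under Rule R. Fix such an $a$.

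Steps 1–5 show that some level is never left. The constants in these steps may depend on the instance, on $a$, and on $p$ once it is chosen. They do not depend on $n$ or $\delta$. We shrink the admissible range of $\delta$ finitely many times.

**Step 1: The branches.** For small $\delta$, the zeros of $G(\cdot,\delta)$ in $\mathbb K$ are isolated, hence finite in number. By (F2), they are the values of finitely many continuous semialgebraic maps $v_i(\delta)$. By (F3), there is $p_0$ such that every $v_i(s^{p_0})$ extends analytically to $s=0$. Write $v_i^*=\lim_{\delta\to0}v_i(\delta)$, and let $\mathcal Z_i^*$ be the tensor it encodes.

**Step 2: Newton's method works on a ball of polynomial radius.** Let $\mathrm{Nt}_\delta$ denote the Newton map of $G(\cdot,\delta)$. The zero $v_i(\delta)$ is nonsingular, so Newton's method converges quadratically near it. In particular, on some ball around $v_i(\delta)$, the map $\mathrm{Nt}_\delta$ is defined and

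$$
\|\mathrm{Nt}_\delta(v)-v_i(\delta)\|\le\|v-v_i(\delta)\|^{3/2}. \tag{10}
$$

The supremum of the radii, at most 1, of such balls is a positive semialgebraic function of $\delta$. By (F3), there is an integer $b\ge1$ such that (10) holds whenever $\|v-v_i(\delta)\|\le\delta^b$, for all $i$ and all small $\delta$. Note that $b$ does not depend on $p$.

**Step 3: The predictor lands in that ball.** Fix a multiple $p$ of $p_0$ with $p\ge2b+1$, and write $s=\delta^{1/p}$. The curve $f_i(\sigma)=v_i(\sigma^p)$ extends analytically to $0$, so

$$
\|v_i(\delta)-v_i^*\|\le Cs. \tag{11}
$$

By uniqueness in the implicit function theorem, $T_p(v_i(\delta),\delta)$ is the Taylor polynomial of $f_i$ of degree $p^2$, centred at $s$ and evaluated at $s^2$. The derivative of $f_i$ of order $p^2+1$ is bounded near $0$. Therefore

$$
\|T_p(v_i(\delta),\delta)-v_i(\delta^2)\|\le Cs^{p^2}=C\delta^p\le C\delta^{2b+1}.
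$$

By (6) and (F1), $T_p$ is semialgebraic. For fixed $\delta$, it is defined and continuous in $v$ near $v_i(\delta)$. Hence it stays within $\delta^{2b+1}$ of $T_p(v_i(\delta),\delta)$ on some ball around $v_i(\delta)$. Apply (F3) to the supremal radius of such a ball, as in Step 2. We obtain an integer $c\ge2$ such that, for small $\delta$,

$$
\|v-v_i(\delta)\|\le\delta^c\quad\Longrightarrow\quad\|T_p(v,\delta)-v_i(\delta^2)\|\le(C+1)\delta^{2b+1}\le(\delta^2)^b .
$$

If $(3/2)^n\ge c$, then $n$ applications of (10) at the parameter $\delta^2$ give

$$
\|v-v_i(\delta)\|\le\delta^c\quad\Longrightarrow\quad\|v^+-v_i(\delta^2)\|\le(\delta^2)^c. \tag{12}
$$

All operations in line 3 are then defined.

**Step 4: The sweeps reach a branch.** Consider the points of $\mathbb K$ at distance at least $\delta^c$ from every $v_i(\delta)$. They form a compact set on which $G(\cdot,\delta)$ has no zero. The minimum of $\|G(\cdot,\delta)\|$ on this set, taken to be 1 if the set is empty, is a positive semialgebraic function of $\delta$. By (F3), it exceeds $\delta^q$ for some integer $q$ and all small $\delta$.

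Thus, at any large level $n\ge q$ that uses $(p,a)$, the output of line 2 satisfies $\|v-v_i(\delta)\|\le\delta^c$ for some $i$. Lemma 1 and (11) then give $\|\mathcal Z_i^*\|_*\le F_0+Cs$. There are finitely many branches, and $s\to0$ along these levels. So, for large $n$, the branch that is reached satisfies

$$
\|\mathcal Z_i^*\|_*\le F_0. \tag{13}
$$

**Step 5: Every test succeeds.** Take such a level, large enough that $(3/2)^n\ge c$. Suppose $\|v-v_i(\delta)\|\le\delta^c$, with $\delta$ at most its initial value at this level. The maps $G(\cdot,\delta)$ are Lipschitz on a compact neighbourhood of $\mathbb K$, uniformly in $\delta$. From (11)–(13) and $c\ge2$,

$$
\|G(v^+,\delta^2)\|\le C\delta^4,\qquad \|v^+-v\|\le Cs,\qquad \|\mathcal Z^+\|_*\le F_0+Cs^2 .
$$

For small $\delta$, these bounds imply (7). Moreover, (12) reproduces the hypothesis with $\delta^2$ in place of $\delta$. By induction, this level is never left. Hence the algorithm has a last level, which is either this one or an earlier one.

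**Step 6: Conclusions at the last level.** From here on we use only the fact that (7) always holds at the last level. Let $p$ be the integer used there, and put $\delta_t=1/\mu^{(t)}=\delta_0^{2^t}$.

We have $\|G(v^{(t)},\delta_t)\|\le\delta_t$ and $\|\mathcal Z^{(t)}\|_*\le F_0+c_0$. Lemma 2 gives $v^{(t)}\in\mathbb K$ and (ii). It follows that

$$
\|K(v^{(t)})\|\le\delta_t\big(2+\|\mathcal Y^{(t)}\|\big)\le(\sqrt R+4)\delta_t,
$$

which is (i). With $\gamma=\delta_0^{1/(2p)}<1$, the second inequality in (7) gives

$$
\sum_{j\ge t}\|v^{(j+1)}-v^{(j)}\|\le\sum_{j\ge t}\gamma^{2^j}\le\frac{\gamma^{2^t}}{1-\gamma}.
$$

So $v^{(t)}$ converges to some $v^*\in\mathbb K$. The map $v\mapsto\xi$ is Lipschitz on $\mathbb K$, which proves (iii) and (iv). Continuity and (i) give $K(v^*)=0$, and the third inequality in (7) gives $\|\mathcal Z^*\|_*\le F_0$. This proves (v). ∎

### D Proof of Theorem 2

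**Initial residual.** By Lemmas 1 and 2, line 1 terminates with $\|K(v)\|=O(\delta)$. Its output satisfies $\mathcal W\in\partial\|\mathcal Z\|_*$, and each $N_kU_k^T$ is symmetric. Rescaling changes $\mathcal Z$ by at most $c_0\delta$ and preserves the subgradient inclusion. Hence line 2 produces $w\in\mathbb C$ with $\Phi(w)=O(\delta^2)$.

**A gradient inequality.** Extend $\Phi$ by $+\infty$ outside $\mathbb C$, and let $\partial\Phi$ be its limiting subdifferential. This function is semialgebraic and continuous on its compact domain. By [18, Theorem 3.1], near each of its zeros it satisfies $\Phi^\theta\le C\operatorname{dist}(0,\partial\Phi)$ for some $\theta<1$ and $C>0$. By compactness, there are $\theta\in(1/2,1)$ and $c_1,\varepsilon_0>0$ such that

$$
\operatorname{dist}(0,\partial\Phi(w))\ge c_1\Phi(w)^\theta\qquad\text{whenever }\Phi(w)\le\varepsilon_0. \tag{14}
$$

Let $L$ be a Lipschitz constant of $\nabla\psi$ on the convex hull of $\mathbb C$, and put $\Delta=w^+-w$. The descent lemma and the optimality condition of (8) give

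$$
\Phi(w)-\Phi(w^+)\ge\tfrac{\mu-L}2\|\Delta\|^2,\qquad \operatorname{dist}(0,\partial\Phi(w^+))\le(\mu+L)\|\Delta\|. \tag{15}
$$

**Finitely many levels.** When $\mu\ge2L$, the first test in line 3 holds. If also $\Phi(w)$ is below a threshold independent of $\mu$, then (14), (15) and $\theta<1$ give

$$
\mu\|\Delta\|\ge\tfrac23c_1\Phi(w^+)^\theta\ge\Phi(w^+).
$$

So the second test holds too, and $\Phi$ stays below the threshold. Every sufficiently large level starts under these conditions and is never left. Hence there is a last level.

**Rates.** Write $\Phi_t=\Phi(w^{(t)})$ and $\Delta_t=w^{(t+1)}-w^{(t)}$ at the last level. The first test gives $\Delta_t\to0$, and the second then gives $\Phi_t\to0$. Combining the first test with (14) and (15), we find $c_2>0$ such that, for large $t$,

$$
\Phi_t-\Phi_{t+1}\ge c_2\Phi_{t+1}^{2\theta}.
$$

Put $\beta=1/(2\theta-1)>1$. We claim that $\Phi_t\le At^{-\beta}$ for a large constant $A$. Choose $A$ to cover the initial indices and to satisfy $c_2A^{1/\beta}\ge2^{\beta+1}$. If the bound held at $t$ and failed at $t+1$, then

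$$
\Phi_t>A(t+1)^{-\beta}\Big(1+\frac{2^{\beta+1}}{t+1}\Big)\ge At^{-\beta},
$$

a contradiction. This proves the claim.

Set $\kappa=(\beta-1)/2$. By the first test and the Cauchy–Schwarz inequality,

$$
\sum_{j=t}^{2t-1}\|\Delta_j\|\le2\sqrt{t\Phi_t/\mu}=O(t^{-\kappa}).
$$

Summing over dyadic blocks proves finite length and the rate $O(t^{-\kappa})$. Both pass to $\xi^{(t)}$, because $w\mapsto\xi$ is Lipschitz on $\mathbb C$. The limit lies in $\mathbb C$ and has $\Phi=0$, so it is a KKT point with $\|\mathcal Z^*\|_*\le F_0$.

It remains to bound the errors in (2). The last three are $O(\sqrt\Phi)$ by the definition of $\psi$. For the first, let $\mathcal Z'=\mathrm{svt}(\mathcal Z+\mathcal W)$ and $\mathcal W'=\mathcal Z+\mathcal W-\mathcal Z'$, so that $\mathcal W'\in\partial\|\mathcal Z'\|_*$. Both $\mathcal W$ and $\mathcal W'$ lie in the dual unit ball, and $\langle\mathcal W',\mathcal Z'\rangle=\|\mathcal Z'\|_*$. Hence

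$$
\|\mathcal Z-\mathcal Z'\|^2=\|\mathcal W-\mathcal W'\|^2=\langle\mathcal W'-\mathcal W,\mathcal Z-\mathcal Z'\rangle\le\|\mathcal Z\|_*-\langle\mathcal W,\mathcal Z\rangle\le\Phi .
$$

All four errors are therefore $O(\sqrt{\Phi_t})=O(t^{-1/2-\kappa})$. ∎
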